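\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[breaklinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{Queues with inspection cost: Must service be exponential and customers alike?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a first-come first-served queue with Poisson arrivals and linear waiting costs, where each arrival may join blindly, balk, or pay to inspect the queue first. Hassin and Roet-Green proved that the equilibrium is unique, and Clarkson, Avrachenkov and Altman determined when cheaper inspection is a better investment than a larger reward. Both works assume one exponential server and identical customers. We remove each assumption in turn, at every traffic intensity. First, with one server, identical customers and an inspection that reveals the waiting time, there is a unique equilibrium for every service distribution of finite variance. Whenever some customers inspect, cutting the inspection cost is at least as good for welfare as an equal rise in the reward. Second, with any number of exponential servers and an inspection that reveals the queue length, an equilibrium exists and its joining rates are unique for every joint distribution of rewards, waiting costs and inspection costs (indifferent inspectors are assumed to leave). Here, however, cheaper inspection can harm some customers and help none. Finally, under general service times uniqueness can fail if only the queue length is shown, or if there are two customer types.
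\end{abstract}

\section{Introduction and Model} \label{sec:intro}
Hospitals, airports and theme parks now report their congestion online, and looking it up costs a customer a little time, money or privacy. The information is worth more or less depending on how many others look it up too. An operator deciding how accessible to make it therefore needs to know whether customer behaviour can be predicted at all, and whether easier access helps.

Hassin and Roet-Green \cite{HR} posed these questions in a model lying between the observable queue of Naor \cite{Naor} and the unobservable queue of Edelson and Hildebrand \cite{EH}. They showed that the equilibrium is unique and that welfare is greatest when inspection is cheapest. For traffic intensities below 1, Clarkson, Avrachenkov and Altman \cite{CAA} computed the equilibrium in most cases. They proved that, when some customers inspect and none balk, lowering the inspection cost improves welfare faster than raising the reward. Both analyses use the explicit steady state of an M/M/1 queue with identical customers, and \cite{CAA} names general service times as a desirable but very difficult extension. We ask which of the conclusions need these assumptions.

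The model is as follows. Customers arrive in a Poisson stream of rate $\lambda$ and are served in order of arrival. Service times are independent copies of $S>0$, with mean $1/\mu$, and an arrival does not know their own service time in advance. A customer who joins gains $R$ and pays $c_w$ per unit time in the system. Before deciding, they may pay $C_I$ to inspect. We measure utility in units of $c_w$ and write
\[
\theta\equiv\frac{R}{c_w}-\frac1\mu>0,\qquad \kappa\equiv\frac{C_I}{c_w}.
\]
Let $V$ be the expected wait before service, given what an inspection shows in steady state. As in \cite{CAA}, an inspector joins if and only if $V<\theta$. Balking, inspecting and joining blindly then have utilities
\begin{equation} \label{eq:U}
U_B=0,\qquad U_I=E(\theta-V)^+-\kappa,\qquad U_J=\theta-EV.
\end{equation}
Customers take these options with probabilities $P_B,P_I,P_J$. In an \emph{equilibrium}, the queue has a steady state and every option in use is optimal against it. (Only blind joiners can make the queue unstable, and they would then do better to balk.) We place no restriction on $\rho\equiv\lambda/\mu$.

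Our first contribution is to solve the M/G/1 model in which inspection reveals the waiting time, the quantity that most of the websites and apps cited in \cite{CAA} aim to report. For every service distribution of finite variance and every $\kappa>0$, Theorem \ref{thm:unique} shows that there is exactly one equilibrium, found from a quadratic and one scalar equation. Theorem \ref{thm:SW} extends the comparison of investments in \cite{CAA} to all these distributions and to non-marginal investments. It also shows that the paradox of \cite{CAA}, in which a larger reward lowers welfare, cannot occur in this model.

Our second contribution keeps exponential service and queue-length inspection, but allows several servers and lets $(R,c_w,C_I)$ vary between customers. Theorem \ref{thm:het} shows that the equilibrium joining rates are unique for an arbitrary population. There are now infinitely many unknown rates, so the two-dimensional argument of \cite{HR} is unavailable, and we count sign changes instead. The welfare conclusion does not carry over: with two types, cheaper inspection can be a pure loss (Proposition \ref{prop:harm}).

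Lastly, we show that uniqueness can fail under general service times if only the queue length is displayed (Proposition \ref{prop:length}), or if the waiting time is displayed to two customer types (Proposition \ref{prop:two}). Thus the literal extension of \cite{HR} to all M/G/1 queues is false, and our two uniqueness theorems cannot be merged.

We close the introduction with further related work. When the length of an M/G/1 queue is observed for free, equilibria need not be of threshold type \cite{AH} or unique \cite{Kerner}. Costly inspection by identical customers is applied to a finite multi-server Markovian queue in \cite{Ratliff}, and the sale of information is studied in \cite{NH}. That more information can lower welfare is known in other models, when customers differ in their delay costs \cite{GZ} or in their access to it \cite{HLW}. Numerical methods for equilibria of non-Markovian queues are developed in \cite{RS,DLT}. We know of no earlier published uniqueness theorem for the three-option game with general service times or with a general population. Among our tools, the level-crossing equation (see \cite{BBBK}) and the link between the conditioned workload and a finite dam \cite{Takacs} are classical. The sign-change argument is in the spirit of oscillation theory for fourth-order differential equations \cite{LN}.

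Sections \ref{sec:utility}--\ref{sec:SW} treat general service times: we derive the utilities, prove their properties, find the equilibrium and study welfare. Section \ref{sec:het} treats heterogeneous customers, Section \ref{sec:fail} gives the counterexamples, and Section \ref{sec:conc} concludes.

\section{Utility Functions} \label{sec:utility}
Until the end of Section \ref{sec:SW}, there is one server, customers are identical, $\kappa>0$ and $ES^2<\infty$. Inspection reveals the workload, so $V$ is the exact waiting time. Write
\[
a\equiv\rho(P_I+P_J),\qquad b\equiv\rho P_J
\]
for the traffic intensities when $V<\theta$ and $V\ge\theta$; these are $\rho_L$ and $\rho_U$ in \cite{CAA}. An empty queue is worth joining, so we need only consider $a>0$, with $0\le b\le a$ and $b<1$. Define the expected gain and loss from joining,
\[
g\equiv E(\theta-V)^+,\qquad \ell\equiv E(V-\theta)^+,
\]
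so that $U_I=g-\kappa$, $U_J=g-\ell$ and $EV=\theta-g+\ell$.

Let $Y$ be independent of $V$, with density $\mu P(S>y)$ and mean $s\equiv\mu ES^2/2$. Equating the rates at which the workload crosses each level upwards and downwards gives the standard equation
\begin{equation} \label{eq:level}
P(V\in A)=aP(V<\theta,\,V+Y\in A)+bP(V\ge\theta,\,V+Y\in A)
\end{equation}
for Borel sets $A\subset(0,\infty)$. Write $\pi_0\equiv P(V=0)$, $p\equiv P(V<\theta)$ and $T_n\equiv Y_1+\dots+Y_n$, where the $Y_i$ are independent copies of $Y$ and $T_0=0$. Iterating \eqref{eq:level} shows that the law of $V$ on $[0,\theta)$ is $\pi_0\sum_{n\ge0}a^nP(T_n\in\cdot)$. Hence $p=\pi_0W$ and $g=\pi_0\Gamma$, where
\[
W\equiv\sum_{n\ge0}a^nP(T_n<\theta),\qquad \Gamma\equiv\sum_{n\ge0}a^nE(\theta-T_n)^+.
\]
Both series converge for all $a$, since $P(T_n<\theta)\le(\mu\theta)^n/n!$. On $[\theta,\infty)$, the same iteration gives a measure of finite mean convolved with $\sum_nb^nP(T_n\in\cdot)$, so $EV<\infty$.

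The following quantities do not depend on $b$:
\[
\gamma\equiv\frac{\Gamma}{W},\qquad u\equiv a-1+\frac1W,\qquad v\equiv a-1+\frac\theta\Gamma,\qquad K\equiv v+\frac s\Gamma.
\]
All four are positive, because
\begin{equation} \label{eq:uv}
uW=\sum_{n\ge1}a^nP(T_{n-1}<\theta\le T_n),\quad
v\Gamma=\sum_{n\ge1}a^nE\min\{(\theta-T_{n-1})^+,Y_n\}.
\end{equation}
Taking total masses in \eqref{eq:level} gives $1-\pi_0=ap+b(1-p)$, and therefore
\begin{equation} \label{eq:g}
p=\frac{1-b}{1-b+u},\qquad g=p\gamma.
\end{equation}
Taking means gives $EV=(\theta+s)(1-\pi_0)-ag+b\ell$. Since also $EV=\theta-g+\ell$, we obtain
\begin{equation} \label{eq:l}
(1-b)\ell=s(1-\pi_0)-vg=s-Kg.
\end{equation}

\paragraph{No Inspectors} If $b=a$, we have an ordinary M/G/1 queue and $EV=as/(1-a)$.

\paragraph{Only Inspectors} If $a=\rho$ and $b=0$, then \eqref{eq:g} gives $U_I=\Gamma/(1+\rho W)-\kappa$.

\section{Properties of Utility Functions} \label{sec:props}
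In \cite{CAA}, monotonicity of the utilities is read from the likelihood ratio of two explicit steady states. We use the following lemma in its place.

\begin{lemma} \label{lem:basic}
For every service distribution:
\begin{enumerate}[label=(\roman*)]
\item $\gamma$ is non-increasing in $a$ and non-decreasing in $\theta$;
\item $u/a$ and $v/a$ are non-decreasing in $a$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), note that $\gamma=E[\theta-V\mid V<\theta]$. Delete the periods in which the workload is at least $\theta$. Each ends with the workload exactly at $\theta$, and arrivals are Poisson. In the remaining time, $\theta-V$ therefore rises at unit speed up to the ceiling $\theta$, and at rate $a\mu$ drops by a service time, stopping at 0. Its long-run average is $\gamma$. Adding drops can only lower the path of this process, and raising the ceiling can only raise it.

For (ii), let $c_n$ be either $P(T_n<\theta)$ or $E(1-T_n/\theta)^+$. In both cases $c_0=1$ and $c_{i+j}\le c_ic_j$; in the second case, use $(1-x-y)^+\le(1-x)^+(1-y)^+$ for $x,y\ge0$. So $f(a)\equiv\sum_nc_na^n$ satisfies
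\[
f^2-f=\sum_{n\ge1}a^n\sum_{i=1}^nc_ic_{n-i}\ge\sum_{n\ge1}nc_na^n=a\frac{df}{da}.
\]
This says that $1-(1-1/f)/a$ is non-decreasing. For the two choices of $c_n$, this function is $u/a$ and $v/a$.
\end{proof}

\begin{lemma} \label{lem:mono}
The gain $g$ is strictly decreasing in $a$ and in $b$. The loss $\ell$ and the mean $EV$ are strictly increasing in $b$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:basic}, $u$ strictly increases with $a$ and $\gamma$ does not increase, so the first claim follows from \eqref{eq:g}. By \eqref{eq:l}, the non-negative quantity $(1-b)\ell$ then strictly increases with $b$. Hence so do $\ell$ and $EV=\theta-g+\ell$.
\end{proof}

Lemma \ref{lem:mono} does not cover the case where inspectors replace balkers and blind joiners at once, so that $a$ rises while $b$ falls. Inspection beats balking by $g-\kappa$ and beats blind joining by $\ell-\kappa$. If such a change could raise both $g$ and $\ell$, inspection would reinforce itself. The next result rules this out.

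\begin{proposition} \label{prop:key}
Let primes denote values at a second pair $(a',b')$. If $a'>a$ and $g'\ge g$, then $\ell'<\ell$.
\end{proposition}
\begin{proof}
Since $g'\ge g$ and $\gamma'\le\gamma$, we have $p'\ge p$. Divide \eqref{eq:l} by $a$, and substitute $1-b=up/(1-p)$ and $1-\pi_0=a-u+(1-p)/W$. This gives
\[
\frac ua\cdot\frac{p}{1-p}\cdot\ell=s\left(1-\frac ua+\frac{1-p}{aW}\right)-\frac va\,g.
\]
On passing to the primed values, none of $u/a$, $v/a$, $p$ and $g$ decreases, while $aW$ strictly increases and $0<p<1$. So the right-hand side strictly decreases, and the positive factor multiplying $\ell$ does not decrease.
\end{proof}

\section{Equilibrium Structure for General Service Times} \label{sec:eq}
Fix $a$, and consider how the customers who do not balk divide between their two options. In equilibrium,
\begin{equation} \label{eq:split}
\ell\le\kappa\ \text{ if } b>0,\qquad\text{and}\qquad \ell\ge\kappa\ \text{ if } b<a.
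\end{equation}
By \eqref{eq:g} and \eqref{eq:l}, $\kappa-\ell$ has the same sign as
\begin{equation} \label{eq:quad}
\kappa y^2+(\kappa u+K\gamma-s)y-su,\qquad y\equiv1-b.
\end{equation}
This quadratic has exactly one positive root $y(a)$. So the unique solution of \eqref{eq:split} is
\[
b(a)\equiv\min\{a,(1-y(a))^+\}<1.
\]
Write $U(a)\equiv g-\min\{\kappa,\ell\}$, evaluated at $(a,b(a))$, for the utility of those who do not balk. The equilibria are the pairs $(a,b(a))$ with either $a<\rho$ and $U(a)=0$, or $a=\rho$ and $U(a)\ge0$.

\begin{theorem} \label{thm:unique}
Suppose that identical customers can pay $C_I>0$ to see the waiting time in an M/G/1 queue with $ES^2<\infty$. Then $U$ has a single zero $a^*\in(0,\infty)$, and is positive before it and negative after it. For every $\rho>0$ there is exactly one equilibrium. With $a=\min\{\rho,a^*\}$, it is
\[
P_J=\frac{b(a)}\rho,\qquad P_I=\frac{a-b(a)}\rho,\qquad P_B=1-\frac a\rho.
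\]
\end{theorem}
\begin{proof}
The function $U$ is continuous. For $a<1$, Lemma \ref{lem:mono} gives
\begin{equation} \label{eq:PK}
EV\le\frac{as}{1-a},\qquad\text{with equality only if } b=a.
\end{equation}
So $U(a)\ge\theta-EV>0$ for small $a$. For $a\ge1$ we have $b(a)<a$ and $ap\le1$, so $U(a)=g-\kappa\le\theta/a-\kappa$, which is negative for large $a$.

It remains to rule out $U(a)\le0\le U(a')$ with $a<a'$. Write $b=b(a)$ and $b'=b(a')$. From $U(a)\le0$ we have $g\le\kappa$ and $EV\ge\theta$.

If $b'=a'$, then $a'<1$ and $U(a')=\theta-a's/(1-a')$. By \eqref{eq:PK} this is less than $\theta-EV\le0$, a contradiction.

If $b'<a'$, then $\ell'\ge\kappa$, and $U(a')\ge0$ gives $g'\ge\kappa\ge g$. Lemma \ref{lem:mono} now forces $b'<b$. Hence $b>0$ and $\ell\le\kappa\le\ell'$, contradicting Proposition \ref{prop:key}.
\end{proof}

The number $a^*$ does not depend on $\rho$. It can be found by bisection, even when all three options are in use.

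\begin{remark}
Suppose instead that each customer brings a random number $N\ge1$ of exponential tasks of unit mean, with $EN^2<\infty$, and that inspection counts the tasks present. Then \eqref{eq:level} holds with $P(Y=i)=P(N\ge i)/EN$ for $i\ge1$. The proof of Theorem \ref{thm:unique} still applies, since it does not use the monotonicity of $\gamma$ in $\theta$. The case $N=1$ is the uniqueness theorem of \cite{HR}, and there \eqref{eq:quad} with $a=\rho$ is a multiple of the quadratic in \cite{CAA}.
\end{remark}

\section{Social Welfare as $R$ and $C_I$ Change} \label{sec:SW}
Following \cite{CAA}, social welfare is the equilibrium utility of an arrival. By Theorem \ref{thm:unique}, it equals $SW(\theta,\kappa)\equiv\max\{0,U(\rho)\}$. Raising $R$ by $c_w\delta$ adds $\delta$ to $\theta$, and lowering $C_I$ by the same amount subtracts $\delta$ from $\kappa$. The following result, proved in Appendix \ref{app:SW}, compares the two investments.

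\begin{theorem} \label{thm:SW}
In the setting of Theorem \ref{thm:unique}, $SW$ is non-increasing in $\kappa$, and for every $\delta>0$:
\begin{enumerate}[label=(\alph*)]
\item $SW(\theta,\kappa)\le SW(\theta+\delta,\kappa)\le SW(\theta,\kappa)+\delta$, and the first inequality is strict if $SW(\theta,\kappa)>0$;
\item if $\delta<\kappa$ and the equilibrium at $(\theta,\kappa)$ has $P_I>0$, then
\[
SW(\theta,\kappa-\delta)\ge SW(\theta+\delta,\kappa),
\]
with strict inequality unless both sides are 0.
\end{enumerate}
\end{theorem}

To apply part (b), an operator needs no estimate of the service distribution or the load; it is enough to see that the display is being used. Part (a) contrasts with the drops in welfare found in \cite{CAA}, which occur when a small rise in $R$ makes inspectors accept a whole extra place in the queue. With a waiting-time display, the acceptable wait moves continuously with $R$.

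\section{Equilibrium Structure for Heterogeneous Customers} \label{sec:het}
Now let there be $c\ge1$ exponential servers of rate $\mu$, and let inspection reveal the number $Q$ in the system. Then $V=w_Q$, where $w_n\equiv(n-c+1)^+/(c\mu)$. Each customer knows their own type $(\theta,\kappa)$. The arrival rates of the types form an arbitrary finite measure $\Lambda$ on $(0,\infty)\times[0,\infty)$, and $P_B,P_I,P_J$ are measurable functions of the type.

We identify balking, inspecting and blind joining with the \emph{thresholds} $0$, $\theta$ and $\infty$; a customer joins exactly when $V$ is below their threshold. The rate $\lambda_n$ of joining in state $n$ is thus non-increasing in $n$. With $\mu_n\equiv\mu\min\{n,c\}$, the steady state satisfies $\mu_{n+1}\pi_{n+1}=\lambda_n\pi_n$. The ratios $\lambda_n/\mu_{n+1}$ are non-increasing, so a steady state has a geometrically bounded tail: $P(Q\ge n)=O(\pi_n)$ and $EV<\infty$.

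\begin{theorem} \label{thm:het}
In the M/M/$c$ queue with queue-length inspection, where indifferent inspectors leave, an equilibrium exists for every population $\Lambda$. All equilibria have the same joining rates $(\lambda_n)$, and hence the same steady state and the same utility for each type.
\end{theorem}

By \eqref{eq:U}, a type inspects if $\kappa<\min\{E(\theta-V)^+,E(V-\theta)^+\}$. If $\kappa$ exceeds this minimum, the type joins blindly when $\theta>EV$ and balks when $\theta<EV$. So if $\Lambda$ has a density, the strategies are also unique for almost every type.

Existence is proved in Appendix \ref{app:exist}. For uniqueness, take two equilibria, mark the second with primes, and write
\[
d_n\equiv\lambda_n'-\lambda_n,\qquad \Delta_n\equiv\pi_n'-\pi_n,\qquad F_n\equiv\sum_{j\le n}\Delta_j,\qquad F_{-1}\equiv0.
\]
Let $F(x)\equiv P(V'\le x)-P(V\le x)$, which equals $F_n$ on $[w_n,w_{n+1})$, and put
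\[
D(x)\equiv\int_0^xF(t)\,dt,\qquad m\equiv EV,\qquad m'\equiv EV',\qquad \delta\equiv D(\infty)=m-m'.
\]
By \eqref{eq:U}, the utility of the option with threshold $x$ changes by $D(x)$ between the equilibria.

Let every customer draw an option independently in each equilibrium, and call it a \emph{switch} if the two differ. Outside a null set both options are optimal, which gives the first two facts below. The third is the definition of $d_n$.
\begin{enumerate}[label=(S\arabic*)]
\item A switch $x\to y$ has $D(x)\le D(y)$.
\item The switches $0\to\theta$, $\theta\to0$, $\infty\to\theta$ and $\theta\to\infty$ require, respectively, $\theta\le m$, $\theta\le m'$, $\theta\ge m$ and $\theta\ge m'$.
\item The net rate of switches from $[0,w_n]$ to $(w_n,\infty]$ is $d_n$. So for $n\ge1$, the net rate of switches out of $I_n\equiv(w_{n-1},w_n]$ is $d_n-d_{n-1}$.
\end{enumerate}

The next lemma says that a run of increased joining needs some improvement in the queue to justify it.

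\begin{lemma} \label{lem:run}
Let $[i,k)$, with $k\le\infty$, be a maximal interval of integers on which $d_n>0$. If $F_{i-1}\le0$, then $F_n\ge0$ for some $n\in[i,k)$.
\end{lemma}
\begin{proof}
Put $I_0\equiv\{0\}$ and $w_\infty\equiv\infty$. It suffices to find $x\in I_i$ and $y\in(w_i,w_k]$ with $D(x)\le D(y)$. Indeed, $F\le0$ on $[x,w_i)$, so $F$ is then non-negative somewhere on $[w_i,y)$, where its values are among the $F_n$ with $i\le n<k$.

If $i\ge1$, then by (S3) switches leave $I_i$ at a positive rate, either to $0$ or to $\infty$. By (S1) and (S2), we accordingly find $x\in I_i$ with
\[
\text{(i)}\ \ D(x)\le0,\ x\le m',\qquad\text{or}\qquad\text{(ii)}\ \ D(x)\le\delta,\ x\ge m'.
\]
If $i=0$, take $x=0$ and case (i). Likewise, if $k<\infty$, switches enter $I_k$ at a positive rate from $0$ or from $\infty$, giving $y\in I_k$ with
\[
\text{(iii)}\ \ D(y)\ge0,\ y\le m,\qquad\text{or}\qquad\text{(iv)}\ \ D(y)\ge\delta,\ y\ge m.
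\]
If $k=\infty$, take $y=\infty$ and case (iv). We have $D(x)\le D(y)$ except possibly in two situations.

\emph{Cases (ii) and (iii), with $\delta>0$.} Switches from $I_i$ to $\infty$ cross $w_k$ upwards at a positive rate. Since $d_k\le0$, other switches cross it downwards. These are not $\infty\to0$, as $\delta>0$, nor $\theta\to0$, as $w_k\ge x\ge m'$. So there is a switch $\infty\to\theta$ with $y\le m\le\theta\le w_k$ and $D(\theta)\ge\delta$. Replace $y$ by $\theta$.

\emph{Cases (i) and (iv), with $\delta<0$.} Since $d_i>0$, some switch crosses $w_i$ upwards, and it is not $0\to\infty$. If it is $0\to\theta$, then $w_i<\theta\le m\le y$ and $D(\theta)\ge0$, and we replace $y$ by $\theta$. If it is $\theta\to\infty$, then $x\le m'\le\theta\le w_i$ and $D(\theta)\le\delta$, and we replace $x$ by $\theta$.
\end{proof}

\begin{proof}[Proof of uniqueness in Theorem \ref{thm:het}]
Suppose that some $d_n$ is non-zero. Let $i_1$ be the first such index, and let $i_{r+1}$ be the first index after $i_r$ at which $d$ has the strictly opposite sign to $d_{i_r}$, or $\infty$ if there is none. We call $[i_r,i_{r+1})$ a positive or negative \emph{block} according to the sign of $d_{i_r}$. Exchanging the equilibria reverses all signs, so it is enough to argue for positive blocks.

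Let $[i,k)$ be a positive block with $F_{i-1}\le0$. The balance equations give
\begin{equation} \label{eq:prop}
\mu_{n+1}\Delta_{n+1}=\lambda_n\Delta_n+d_n\pi_n'.
\end{equation}
So within the block, $\Delta_n\ge0$ implies $\Delta_{n+1}\ge0$. If $F_n\ge0$ for some $n\in[i,k)$, then one of $\Delta_i,\dots,\Delta_n$ is non-negative. Hence
\begin{equation} \label{eq:stay}
F_n\ge0\quad\Longrightarrow\quad \Delta_j\ge0\ \text{ and }\ F_j\ge0\quad\text{for all finite } j\in[n,k].
\end{equation}
By Lemma \ref{lem:run}, there is such an $n$ with $d_n>0$. Then $\lambda_n'>0$, so $\pi_n'>0$ because the rates are non-increasing. By \eqref{eq:prop}, $\Delta_{n+1}>0$, and so $F_{n+1}>0$. If $k=\infty$, this contradicts $F_j\to0$. Therefore
\begin{equation} \label{eq:end}
k<\infty,\qquad F_{k-1}\ge0,\qquad \Delta_k\ge0.
\end{equation}

For the first block we do not need the assumption $F_{i-1}\le0$. There, $\pi_n'/\pi_n$ is constant for $n\le i$. So $F_{i-1}>0$ gives $\Delta_i>0$ and $F_i>0$, and the same argument applies with $n=i$.

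Now \eqref{eq:end} supplies the assumption needed for the negative block starting at $k$. By induction, every block is finite, so $d$ changes sign infinitely often. This is already a contradiction if $\theta$ is bounded, since $d$ is then eventually constant. Appendix \ref{app:osc} shows that it is impossible for any $\Lambda$.
\end{proof}

While uniqueness survives heterogeneity, the advice to make inspection cheap does not.

\begin{proposition} \label{prop:harm}
There is an M/M/1 queue with $\rho<1$ and two customer types in which lowering a common inspection cost strictly harms one type and leaves the utility of the other unchanged.
\end{proposition}
\begin{proof}
Take $\mu=c_w=1$ and $\kappa\in(5/28,1/4)$. Patient customers have $\theta=20$ and arrival rate $1/2$. Impatient customers have $\theta=1/2$ and arrival rate $2/5$. Let the patient customers join blindly. Let the impatient ones inspect at rate $x=1/(4\kappa)-1\in(0,2/5)$, and otherwise balk. Then $\pi_0=1/(2+2x)=2\kappa$ and $EV=2-4\kappa>1$.

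Impatient customers have $U_I=\pi_0/2-\kappa=0>U_J$. Patient customers have $U_J=18+4\kappa$, which exceeds $U_I$ because $E(V-20)^+\le2^{-19}<\kappa$. So this is an equilibrium, and by Theorem \ref{thm:het} these are the only equilibrium utilities. Lowering $\kappa$ lowers $18+4\kappa$.
\end{proof}

\section{Conditions Where Uniqueness Fails} \label{sec:fail}
Both results of this section are proved in Appendix \ref{app:fail}. First, suppose that an M/G/1 queue displays only its length. The expected wait at a given length now depends on how others behave, so, as in \cite{Kerner}, we let indifferent inspectors randomise.

\begin{proposition} \label{prop:length}
Consider identical customers who can pay $C_I>0$ to see the length of an M/G/1 queue. There are at least two equilibria on a non-empty open set of parameters $(\rho,\theta,\kappa)$
\begin{enumerate}[label=(\alph*)]
\item for every service distribution with a finite coefficient of variation greater than 1;
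\item for some service distributions with non-increasing mean residual life, whose hazard rates can be taken uniformly as close to a constant as desired.
\end{enumerate}
\end{proposition}

Part (a) is the follow-the-crowd effect that Kerner \cite{Kerner} found under free observation, and it simply persists for small $C_I$. Part (b) has a different cause. When more customers inspect, the longest acceptable queue becomes less attractive and is joined less often, and this relieves congestion by enough to draw in further inspectors. Our example for (b) has $\rho>1$.

Second, displaying the waiting time is not enough once customers differ.

\begin{proposition} \label{prop:two}
There is an M/G/1 queue with waiting-time inspection, a two-point service distribution and two customer types that has two equilibria with different utilities.
\end{proposition}

\section{Conclusion and Future Research} \label{sec:conc}
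Uniqueness of equilibrium in the inspection game survives general service times if the waiting time is displayed, and survives arbitrary heterogeneity if service is exponential. The case for cheap inspection made in \cite{HR,CAA} extends to the first setting but not to the second. An operator should therefore ask whom easier access will attract.

We have not determined exactly which service distributions give uniqueness when only the queue length is shown. In particular, we do not know whether an increasing hazard rate is sufficient; the hazard rates in Proposition \ref{prop:length}(b) are not monotone. Displaying the exact waiting time also requires the operator to know the service times of those admitted. A natural intermediate model, which we leave open, displays the queue length together with the elapsed service time.

\appendix

\section{Proofs for Section \ref{sec:SW}} \label{app:SW}
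\begin{proof}[Proof of Theorem \ref{thm:SW}]
Throughout, $a=\rho$, $b=b(\rho)$ and $U=U(\rho)$. Primes denote values at $(\theta+\delta,\kappa)$. By their definitions, $W'>W$, $\Gamma'/\theta'\ge\Gamma/\theta$, and hence $K'\le K$. (The first inequality is strict because $Y$ has a positive density near 0.)

\emph{Step 1: $U'>U$.} If $b=\rho$, then \eqref{eq:PK} gives $U'\ge\theta+\delta-\rho s/(1-\rho)=U+\delta$. If $b<\rho$, then $\ell\ge\kappa$ and $U=g-\kappa$, so it suffices to show that $g'>g$. When $b'\le b$, this follows from \eqref{eq:g}, since $u'<u$ and $\gamma'\ge\gamma$. When $b'>b$, we have $\ell'\le\kappa\le\ell$. Then \eqref{eq:l} gives $K'g'>Kg$, and so $g'>g$.

\emph{Step 2: $U'\le U+\delta$, strictly if $b<\rho$.} If $b'=\rho$, then \eqref{eq:PK} gives
\[
U'=\theta+\delta-\frac{\rho s}{1-\rho}\le\theta-EV+\delta\le U+\delta,
\]
strictly if $b<\rho$. If $b'<\rho$, then $\ell'\ge\kappa$ and $U'=g'-\kappa$, so it suffices to show that $g'<g+\delta$. Suppose not. Since $\Gamma'\le\Gamma+\delta W'$, we have
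\[
\pi_0\Gamma+\delta\le g'\le\pi_0'\Gamma+\delta p',
\]
and so $\pi_0'>\pi_0$. Now
\[
\frac1{\pi_0}=\frac{1+(\rho-b)W}{1-b}=W+\frac{uW}{1-b}.
\]
The first form is non-decreasing in $W$ and the second is increasing in $b$. Hence $b'<b$, which gives $\ell\le\kappa\le\ell'$. On the other hand, \eqref{eq:l} reads $(1-b)\ell=s(1-\pi_0)-\pi_0v\Gamma$, and $v\Gamma$ is non-decreasing in $\theta$ by \eqref{eq:uv}. So $(1-b')\ell'<(1-b)\ell$ and $\ell'<\ell$, a contradiction.

Steps 1 and 2 prove (a).

\emph{Step 3: lowering $\kappa$.} By \eqref{eq:split} and Lemma \ref{lem:mono}, lowering $\kappa$ cannot raise $b$. So it cannot lower $g$, $g-\ell$ or $U=\max\{g-\kappa,g-\ell\}$. If $b<\rho$, the value of $U$ at $(\theta,\kappa-\delta)$ is at least $g-\kappa+\delta=U+\delta$, which exceeds $U'$ by Step 2. Taking positive parts gives the conclusion of (b).

It remains to check that $P_I>0$ implies $b<\rho$. If $b=\rho$, then $\ell\le\kappa$ in the ordinary M/G/1 queue with intensity $\rho$. The workload of that queue is stochastically increasing in its intensity, so $b(a)=a$ for all $a\le\rho$, and $P_I=0$.
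\end{proof}

\section{Proofs for Section \ref{sec:het}}
\subsection{End of the Proof of Uniqueness in Theorem \ref{thm:het}} \label{app:osc}
\begin{proof}
Suppose that there are infinitely many blocks. Then all $\lambda_n$ and $\lambda_n'$ are positive. Put $z_n\equiv\log(\pi_n'/\pi_n)$ and $H_n\equiv F_{n-1}z_n$. The balance equations give
\[
H_{n+1}-H_n=\omega_nF_nd_n+\Delta_nz_n,\qquad \omega_n\equiv\int_0^1\frac{dt}{t\lambda_n'+(1-t)\lambda_n}.
\]
Here $\Delta_nz_n\ge0$, and $\omega_n$ is positive and non-decreasing.

Take a positive block $[i,k)$ with $w_{i-1}>\max\{m,m'\}$. From $w_{i-1}$ onwards the $w_n$ are equally spaced and, by (S2), every switch into or out of a cell $I_n$ has its other end at $\infty$. By \eqref{eq:stay}, there is $n_*\in[i,k)$ with $F_n<0$ on $[i,n_*)$ and $F_n\ge0$ on $[n_*,k)$.

Fix $\tau>0$, and let $[\alpha,\beta)$ be a maximal interval in the block on which $d_n>\tau$. We claim that $\sum_{\alpha\le n<\beta}F_n\ge0$. This is clear if $F_{\alpha-1}>0$, since then $\alpha>n_*$. Otherwise, (S1) and (S3) give $x\in I_\alpha$ and $y\in I_\beta$ with $D(x)\le\delta\le D(y)$, and so $\int_{w_\alpha}^yF\ge0$. This forces $F_{\beta-1}\ge0$, so the integral stays non-negative when extended to $w_\beta$, which is the claim.

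Summing over these intervals and integrating over $\tau$ gives $\sum_{i\le n<k}F_nd_n\ge0$. Therefore
\[
\sum_{i\le n<k}\omega_nF_nd_n\ge\omega_{n_*}\sum_{i\le n<k}F_nd_n\ge0,
\]
and $H_k-H_i\ge\sum_{i\le n<k}\Delta_nz_n$. Exchanging the equilibria leaves $H$ unchanged, so the same holds for negative blocks. By \eqref{eq:end}, $H_{i_r}\ge0$ for $r\ge2$, and we saw that infinitely many $\Delta_n$ are non-zero. Hence $H_{i_r}$ is eventually bounded below by a positive constant.

However, at the end $k$ of a positive block, \eqref{eq:end} gives
\[
H_k\le P(Q\ge k)\,\frac{\pi_k'}{\pi_k}=O(\pi_k')\to0.
\]
This contradiction completes the proof.
\end{proof}

\subsection{Proof of Existence in Theorem \ref{thm:het}} \label{app:exist}
\begin{proof}
Strategy profiles form a convex, weak-$*$ compact subset of $L^\infty(\Lambda)^3$, on which each $\lambda_n$ is continuous. A profile is a best response to a law $\pi$ of finite mean exactly when
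\[
\int\sum_{X\in\{B,I,J\}}P_X\min\bigl\{1,\max\{U_B,U_I,U_J\}-U_X\bigr\}\,d\Lambda=0.
\]
Replacing $\pi$ by $\tilde\pi$ changes every utility by at most $\sum_nw_n|\pi_n-\tilde\pi_n|$. So this condition is preserved when profiles converge weak-$*$ and this distance tends to 0.

For $N\ge c$, assign to each profile the law on $\{0,\dots,N\}$ that solves the balance equations for $n<N$. This law is continuous in the profile. The best responses to it thus form a correspondence with a closed graph and non-empty convex values. Such a correspondence on a compact convex subset of a locally convex Hausdorff space has a fixed point \cite{Glicksberg}. Let $\pi^N$ be the law at a fixed point.

Choose $\theta_0$ with $\Lambda(\theta\ge\theta_0)\le\mu/2$. Under $\pi^N$, either $EV<\theta_0$, or only types with $\theta\ge\theta_0$ join in states with $w_n\ge\theta_0$, in which case $\pi^N_{n+1}\le\pi^N_n/2$ there. In both cases $EQ$ is bounded independently of $N$. Further, $\pi^N$ is log-concave, so $P(Q\ge i+j)\le P(Q\ge i)P(Q\ge j)$. With Markov's inequality, this bounds the tails of all the $\pi^N$ by one geometric sequence.

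Along a subsequence, the profiles therefore converge weak-$*$ and $\sum_n(1+w_n)|\pi_n^N-\pi_n|\to0$ for some law $\pi$. The limit $\pi$ solves the balance equations of the limit profile, which is a best response to it.
\end{proof}

\section{Proofs for Section \ref{sec:fail}} \label{app:fail}
\subsection{Proof of Proposition \ref{prop:length}}
\begin{proof}
Take $\mu=1$.

(a) Here $s>1$. Let everyone inspect. If inspectors join only an empty system, the expected wait at length 1 is $s$. Suppose instead that they join at lengths 0 and 1. Every visit to length 1 begins with a new service, so the expected wait there is
\[
r=E[S-T\mid S>T]=\frac1{1-Ee^{-\rho S}}-\frac1\rho,
\]
where $T$ is exponential with rate $\rho$. As $\rho\to\infty$, $r\to1$, so we may choose $\rho$ and $\theta$ with $r<\theta<s$. The mean residual service time over all busy states is $s$, so at length 2 it exceeds $s$. Each of the two rules is thus strictly optimal against itself at every length that occurs. Under each, the information has positive value, so both are equilibria for all small $\kappa>0$.

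(b) Let $h$ be smooth and non-decreasing, with $h=0$ on $[0,12]$ and $h=1$ on $[13,\infty)$. For small $\epsilon>0$, let $S$ have mean residual life $1-\epsilon h(x)$ at age $x$. Its mean is 1, and its hazard rate $(1-\epsilon\,dh/dx)/(1-\epsilon h)$ tends to 1 uniformly as $\epsilon\to0$.

Take $\rho=11$ and $\theta=3-\epsilon t$, with $t\in(0,1)$ to be chosen. Let customers inspect at rate $a$ and otherwise balk. Let the joining rate be $a$ at lengths $0,1,2$, be $d\le a$ at length 3, and be 0 at length 4. If $A$ is the elapsed service time, the expected wait at length $n\ge1$ is $n-\epsilon E[h(A)\mid Q=n]$. Write $\varphi_\epsilon(a,d)\equiv E[h(A)\mid Q=3]$ and $g_\epsilon(a,d)\equiv E(\theta-V)^+$. For $(a,d)$ near $(10,10)$ and small $\epsilon$, the mean wait exceeds 3, so blind joining is unprofitable. We then have an equilibrium if $g_\epsilon=\kappa$ and either $\varphi_\epsilon=t$, or $\varphi_\epsilon>t$ and $d=a$.

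As $\epsilon\to0$, the transition probabilities of the finite chain embedded at departures converge, and with them the law of $(Q,A)$, uniformly near $(10,10)$. So $g_\epsilon$ and $\varphi_\epsilon$ converge uniformly there to their values under exponential service,
\[
g_0=\frac{3+2a+a^2}{1+a+a^2+a^3+a^3d},\qquad \varphi_0=\int_{12}^{13}P(A>L\mid Q=3)\,dh(L).
\]
The exponential queue is reversible. Given $Q=3$, the event $A>L$ says that in time $L$ the reversed process makes no upward jump and at most two downward jumps. Hence
\[
P(A>L\mid Q=3)=e^{-L}\left(e^{-dL}+\int_0^L(1+y)e^{-d(L-y)-ay}\,dy\right).
\]
At $(10,10)$, all four partial derivatives of $g_0$ and $\varphi_0$ are negative, and
\[
\frac{\partial_ag_0}{\partial_dg_0}=\frac{3321-22\cdot11111/123}{1000}<1.4,\qquad
\frac{\partial_a\varphi_0}{\partial_d\varphi_0}\ge\min_{12\le L\le13}\frac{3L+2L^2}{6+3L+L^2}>1.7.
\]
So $(g_0,\varphi_0)$ has a non-singular Jacobian there, and $\varphi_0$ strictly decreases as we follow the level curve of $g_0$ into the region $d<10<a$. Fix a nearby point $(a_1,d_1)$ on this curve, and set $\kappa=g_0(10,10)$ and $t=\varphi_0(a_1,d_1)<\varphi_0(10,10)$.

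For small $\epsilon$, the intermediate value theorem gives a point $(a,a)$ near $(10,10)$ with $g_\epsilon=\kappa$ and $\varphi_\epsilon>t$. By Brouwer's theorem, a continuous map uniformly close to a local diffeomorphism still attains every value near its central one. So there is also a point near $(a_1,d_1)$ with $(g_\epsilon,\varphi_\epsilon)=(\kappa,t)$. These are two distinct equilibria, and both arguments tolerate small changes in $\rho$, $t$ and $\kappa$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:two}}
\begin{proof}
Let $S$ equal $\epsilon$ with probability $1/(1+\epsilon)$, and 1 otherwise. Then $Y$ is an equal mixture of the uniform laws on $(0,\epsilon)$ and $(0,1)$. Type 1 has $\theta=\eta$ and traffic intensity $a$ close to 1. Type 2 has $\theta=2\eta$ and traffic intensity 1. In profile $j$, type $j$ inspects and the other type balks. Write $\Phi_j(x)\equiv E(x-V)^+$ in profile $j$.

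Since $a<2$, dominated convergence lets us take $\epsilon\to0$ in the series of Section \ref{sec:utility}. In the limit, $Y$ has an atom of mass $1/2$ at 0 and density $1/2$ on $(0,1)$. For $0<x<1$,
\[
W_a(x)\equiv\sum_{n\ge0}a^nP(T_n<x)=\frac2{2-a}\exp\left(\frac{ax}{2-a}\right).
\]
In profile 2 we get $\Phi_2(x)=\int_0^xW_1/(1+W_1(2\eta))$ for $x\le2\eta$. In profile 1, \eqref{eq:level} gives
\[
\Phi_1(\eta)=\frac{\int_0^\eta W_a}{1+aW_a(\eta)},\qquad
\Phi_1(2\eta)=\Phi_1(\eta)+\frac{(\eta+a\eta^2/4)W_a(\eta)}{1+aW_a(\eta)}.
\]
As $\eta\to0$, $\Phi_1(\eta)/\eta\to2/(2+a)$ and $\Phi_2(\eta)/\eta\to2/3$. So we may choose $a=1+o(1)$ with $\Phi_1(\eta)=(1+\eta^2)\Phi_2(\eta)$. With this choice,
\[
\frac{\Phi_1(2\eta)}{\Phi_1(\eta)}=2+\frac{3\eta}4+o(\eta),\qquad
\frac{\Phi_2(2\eta)}{\Phi_2(\eta)}=2+\eta+o(\eta).
\]
Hence, for small $\eta$ and then small $\epsilon>0$, there are inspection costs with
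\[
\Phi_2(\eta)<\kappa_1<\Phi_1(\eta),\qquad \Phi_1(2\eta)<\kappa_2<\Phi_2(2\eta).
\]
In both profiles $EV\ge(1-\pi_0)s\ge1/12>2\eta$, so nobody wishes to join blindly. In profile $j$, inspection is strictly profitable for type $j$ and strictly unprofitable for the other type. Both profiles are therefore equilibria, and each type has positive utility in exactly one of them.
\end{proof}

\end{document}
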